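# Convex Hulls of Monomials of Odd and Even Degree: the Largest Carathéodory Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tightest joint convex relaxation of $n$ distinct nonconstant monomials in a variable $x$ is the convex hull of the curve that they trace. If $x$ does not change sign, every point of this hull is a convex combination of $\lfloor n/2\rfloor+1$ points of the curve, as in Gaussian quadrature. This paper treats ranges of $x$ that have zero in their interior. We prove that, if $q$ of the monomials have odd degree, then
$$\min\{\,n,\ \lfloor n/2\rfloor+q+1,\ \lfloor(3n+q)/4\rfloor+1\,\}$$
points suffice. For every $n$ and $q$, this many are needed for some degrees and some compact range. On any prescribed range of this kind, including the real line, suitable degrees come within two of the bound. For $q\ge1$, the same formula gives the largest possible number of global minimizers, on a compact range, of a linear combination of such monomials that is not an even function.

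**Key words:** Odd degree, Monomial, Convex hull, Carathéodory number, Quadrature, Rule of signs, Global optimization

## 1. Introduction

Spatial Branch-and-Bound algorithms commonly replace each nonconvex term of a problem by a new variable, which is then confined to a convex set (Smith and Pantelides, 1999). For a monomial of odd degree whose argument can change sign, Liberti and Pantelides (2003) found the smallest such set. Its boundary consists of arcs of the curve and of straight segments, which are located by a tangency condition. When several powers of the same variable occur, the tightest relaxation is their joint convex hull. Segments are then replaced by faces of higher dimension. The basic question is how many points of the curve must be combined to reach every point of the hull. This number is the Carathéodory number.

For nonnegative $x$, the constant and any $n$ distinct nonconstant monomials form a Chebyshev system, and the answer is $\lfloor n/2\rfloor+1$ (Karlin and Studden, 1966). This theory does not extend to ranges on which $x$ changes sign. The convex hull still has a semidefinite description (Averkov and Scheiderer, 2023), but less is known about its Carathéodory number. A general theorem of Fenchel (1929) bounds it by $n$. For the real line, di Dio and Schmüdgen (2018) gave a sufficient condition for the classical count to hold, and showed that it can fail. Di Dio and Kummer (2021) used Descartes' rule of signs to treat exponents that form an initial segment of a numerical semigroup. Zalar (2020) solved the underlying moment problem in four cases with one or two missing exponents.

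In this article, we determine the largest Carathéodory number for every number $n$ of monomials and every number $q$ of odd ones among them. Up to rounding, each even monomial costs half a point and each odd monomial costs three halves, until a third of the monomials are odd. Beyond that proportion the costs are three quarters and one. We also give a finer upper bound in terms of the sequence of parities of the exponents. Finally, we find the smallest Carathéodory number to within two.

## 2. Statement of the problem

Let $A=\{m_1<\dots<m_n\}$ be a set of $n\ge1$ positive integers, of which $q$ are odd and $r=n-q$ are even. By a *range* we mean an interval $I$, bounded or not, with $0$ in its interior. Put
$$v(x)=(x^{m_1},\dots,x^{m_n}),\qquad K(A,I)=\operatorname{conv}\{v(x):x\in I\}.$$
Let $\operatorname{Car}(A,I)$ be the least $k$ such that every point of $K(A,I)$ is a convex combination of at most $k$ points $v(x)$ with $x\in I$.

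The mean of $v$ under a probability measure on $I$ lies in $K(A,I)$ whenever it exists (Richter, 1957). Thus $\operatorname{Car}(A,I)$ is also the number of nodes needed, for the worst measure, by a quadrature rule with positive weights that is exact for $1,x^{m_1},\dots,x^{m_n}$.

We shall show that the maximum of $\operatorname{Car}(A,I)$ for given $n$ and $q$ is
$$C(n,q)=\min\left\{n,\ \left\lfloor\frac n2\right\rfloor+q+1,\ \left\lfloor\frac{3n+q}4\right\rfloor+1\right\}.\tag{1}$$
Some values are listed in Table 1.

*Table 1.* The largest Carathéodory number for $n=60$.

| $q$ | 0 | 10 | 20 | 30 | 40 | 50 | 60 |
|---|---|---|---|---|---|---|---|
| $C(60,q)$ | 31 | 41 | 51 | 53 | 56 | 58 | 60 |

For a set $S=\{s_0<\dots<s_N\}$ of nonnegative integers, the differences $s_j-s_{j-1}$ are called *gaps*. A *string* is a maximal sequence of consecutive odd gaps. We write $N(S)$, $q(S)$, $g(S)$ and $\sigma(S)$ for the numbers of gaps, odd elements, odd gaps and strings. For example, $\{0,2,3,5,6\}$ has $N=4$ and $q=g=\sigma=2$. Every odd gap has an odd end, and different strings involve disjoint elements, so
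$$\sigma(S)\le\min\{g(S),q(S)\}.\tag{2}$$

Define
$$D(S)=2N(S)-g(S),\qquad \Omega(S)=N(S)+q(S)+\sigma(S).\tag{3}$$
Neither quantity increases when an element is deleted. Indeed, deletion removes a gap or merges two. The quantity $D$ counts $2$ for an even gap and $1$ for an odd one, so it does not increase. In $\Omega$, the term $N$ falls by one while $\sigma$ rises by at most one.

By Descartes' rule, a nonzero polynomial with exponents in $S$ has at most $N(S)$ positive zeros and at most $D(S)$ nonzero real zeros, counted with multiplicity. In particular, the values of $k$ distinct monomials at $k$ distinct positive points form a nonsingular matrix. The same holds for $k$ odd monomials at nonzero points with distinct absolute values.

## 3. The tangent equations

A supporting hyperplane of $K(A,I)$ corresponds to a polynomial $p$, with exponents in $\{0\}\cup A$, that is nonnegative on $I$. The zeros of $p$ in $I$ are the points of contact.

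LEMMA 3.1. *Let $p\ne0$ be such a polynomial. If it has zeros $x_1,\dots,x_k\in I$ for which $v(x_1),\dots,v(x_k)$ are affinely independent, then $\operatorname{Car}(A,I)\ge k$.*

*Proof.* A point of the simplex spanned by the $v(x_i)$ can only be represented using zeros of $p$. These are finite in number, and finitely many simplices with fewer than $k$ vertices cannot cover one of dimension $k-1$. □

Write $p=E+O$, where $E$ is the even part and $O$ the odd part. A contact at an interior point $x=\pm t$, with $t>0$, satisfies
$$E(t)\pm O(t)=0,\qquad E'(t)\pm O'(t)=0.$$
For either sign, $t$ is therefore a root of the Wronskian
$$W=E'O-EO'.\tag{4}$$
This polynomial records the contacts on both sides of the origin at once. However, it can have $q(r+1)$ terms, so Descartes' rule says little about it.

## 4. The roots of the Wronskian

Saldanha, Shapiro and Shapiro (2021) proved that the Wronskian of two independent solutions of a disconjugate linear differential equation of order $N+1$ has at most $2(N-1)$ zeros. We need a bound that can be about half as large, and that depends on the parities of the exponents. The weighting by half-turns used below comes from their proof. We apply it to coefficient vectors by corner cutting, in the manner of Lane and Riesenfeld (1983).

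### 4.1. CUTTING CORNERS

Call a sequence of at least two vectors in $\mathbb R^2$ *generic* if they are pairwise linearly independent. Its *steps* are the oriented angles, in $(-\pi,\pi)$, from each vector to the next. A *run* is a maximal sequence of consecutive steps of equal sign. A run with total angle $X$ has *weight*
$$w(X)=2\lfloor |X|/\pi\rfloor+1.$$
Let $R$ be the sum of the weights of all runs. It is at least the number of runs. It is unchanged by small perturbations of a generic sequence and by positive rescaling of the vectors.

LEMMA 4.1. *Consider operations that take a generic sequence to a generic sequence. Inserting, between two consecutive vectors, a positive combination of them does not change $R$. Deleting a vector does not increase $R$.*

*Proof.* An insertion divides a step into two steps of the same sign, which proves the first claim.

Suppose that the steps are divided into consecutive blocks that are alternately positive and negative. Allow empty blocks, with weight $w(0)=1$. Then $R$ is at most the sum of the weights of the blocks. Indeed, an empty block at an end can be dropped. An interior one can be removed by merging its neighbours, since $w(X+Y)\le w(X)+1+w(Y)$.

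Deleting the first or last vector shortens or removes a run. Deleting an interior vector replaces two steps $\alpha,\beta$ by one. By symmetry, assume $\alpha>0$.

- If $\beta<0$, the new step is $\alpha+\beta$. Assign it to the adjacent run of the same sign. Both runs become blocks, possibly empty, of smaller absolute angle.
- If $\beta>0$ and $\alpha+\beta<\pi$, the total angles of the runs do not change.
- If $\beta>0$ and $\alpha+\beta>\pi$, the new step is negative. The run had total angle $X+\alpha+\beta+Y$ with $X,Y\ge0$. It becomes three blocks, of total weight
$$w(X)+1+w(Y)=2(\lfloor X/\pi\rfloor+\lfloor Y/\pi\rfloor+1)+1\le w(X+\alpha+\beta+Y).$$

In each case $R$ does not increase. □

PROPOSITION 4.2. *Let $c_0,\dots,c_N$ be generic, let $s_0<\dots<s_N$ be integers, and put $\Gamma(t)=\sum_j c_jt^{s_j}$. Then $\det(\Gamma,\Gamma')$ changes sign at most $R(c_0,\dots,c_N)-1$ times on $(0,\infty)$.*

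*Proof.* Suppose that the determinant takes nonzero values of alternating signs at $t_0<\dots<t_k$. This remains true after division of $\Gamma$ by $t^{s_0}$, and after small changes of the coefficients. Give each missing intermediate power a very short coefficient, inserted as in Lemma 4.1. Without changing $R$, we may thus assume that $\Gamma(t)=\sum_{j=0}^dc_jt^j$.

Put $t=u/(1-u)$ and $B(u)=(1-u)^d\Gamma(t)$. Then $\det(B,B')$ has the sign of $\det(\Gamma,\Gamma')$, and $B$ is the Bézier curve with control points $c_j/\binom dj$.

Subdivide $B$ at the points $u_i=t_i/(1+t_i)$ by de Casteljau's algorithm (Farin, 2002). The algorithm only inserts points in the interior of edges and deletes vertices. It produces the concatenated control polygons of the pieces. In this polygon, the vertex $B(u_i)$ is followed by $B(u_i)+\lambda_iB'(u_i)$ for some $\lambda_i>0$.

At every stage, the vertices are convex combinations of the original control points with pairwise different coefficient vectors. To see this, apply the same operations to the numbers $0,1,\dots,d$, whose sequence remains strictly increasing. These coefficient vectors have sum one, so no two are proportional. A small perturbation of the $c_j$ therefore makes all the polygons that occur generic.

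The step leaving $B(u_i)$ has the sign of $\det(B,B')(u_i)$. Hence the final polygon has at least $k+1$ runs, and Lemma 4.1 gives $k+1\le R$. □

### 4.2. BOUNDING THE SIGN CHANGES OF $W$

THEOREM 4.3. *Let $p=E+O$ have nonzero even and odd parts, and let $S$ be the set of exponents occurring in $p$. Then $W$ changes sign at most $N(S)+\sigma(S)-2$ times on $(0,\infty)$.*

*Proof.* Write $(E(t),O(t))=\sum_jc_jt^{s_j}$. Each $c_j$ lies on a coordinate axis. The angle from $c_{j-1}$ to $c_j$ is $\pm\pi/2$ at an odd gap, and $0$ or $\pi$ at an even gap. Sign changes survive small perturbations, so we may replace the $c_j$ by any sufficiently close generic sequence.

Rotate the vectors slightly, one after another, so that every step at an odd gap has absolute value less than $\pi/2$. At an even gap the sign of the step can be chosen freely. Before the first odd gap, choose it opposite to the sign of the following step. After the first odd gap, choose it opposite to the sign of the preceding step.

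A run of absolute angle less than $L\pi/2$, with $L$ a positive integer, has weight at most $L$. Our choices leave only three kinds of run:

1. a single step at an even gap, of weight $1$;
2. $l\ge1$ steps at odd gaps, of weight at most $l$;
3. a step at an even gap followed by $l\ge1$ steps at odd gaps, of weight at most $l+2$.

The weight can exceed the number of steps only for the third kind, and then by one. Such a run contains the beginning of a string other than the first. Thus $R\le N(S)+\sigma(S)-1$, and Proposition 4.2 applies. □

## 5. Upper bounds

Put $\varepsilon(p)=0$ if $p$ has even degree and positive leading coefficient, and $\varepsilon(p)=1$ otherwise.

PROPOSITION 5.1. *Let $a<0<b$, and let $p\ne0$ have exponents in a finite set $S$ containing $0$. Suppose that $p$ is nonnegative on $[a,b]$ and has $k$ distinct zeros there. Then*
$$2k\le D(S)+2\varepsilon(p).\tag{5}$$
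*If $p$ is not an even function, then also*
$$2k\le\Omega(S)+1+\varepsilon(p).\tag{6}$$

*Proof.* Let $S'\subseteq S$ be the set of exponents that occur in $p$. Its least element $m$ is even and has a positive coefficient. If $p(0)=0$, then adjoining $0$ to $S'$ raises $D$ by two and $\Omega$ by one.

(5): Interior zeros have even multiplicity. Hence $k_+$ distinct zeros in $(0,b]$ give at least $2k_+-1$ positive zeros with multiplicity. If $\varepsilon(p)=0$, the total number of positive zeros with multiplicity is even, and so is at least $2k_+$. The same holds on the negative side. Descartes' rule and the preceding remark on $p(0)$ give (5).

(6): Replacing $x$ by $-x$ if necessary, assume $|a|\le b$. Let $Z$ be the set of zeros in $(a,b]\setminus\{0\}$. The only other possible zeros are $a$ and $0$, so it suffices to prove
$$2|Z|\le\Omega(S')-2+\varepsilon(p).\tag{7}$$

Let $M=\{|x|:x\in Z\}$. Then $|Z|=|M|+c$, where $c$ counts the $t\in M$ with both $t$ and $-t$ in $Z$. For such a $t$, both zeros are interior, and therefore $O(t)=O'(t)=0$.

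For small $\delta\ge0$ and for $t>0$, put
$$E_\delta=E-\delta t^m,\qquad W_\delta=E_\delta'O-E_\delta O',\qquad H_\delta=OW_\delta,\qquad \psi_\delta=\frac{E_\delta}{|O|}.$$
The polynomial $H_\delta$ is nonzero, and $\psi_\delta'=H_\delta/|O|^3$ wherever $O\ne0$. We examine the sign of $H_\delta$ near each $t\in M$.

- Suppose $O(t)\neq0$ and $t<b$. Near $t$ we have $p(\pm s)/|O(s)|=\psi_0(s)\pm\operatorname{sgn}O(t)$, so $\psi_0$ has a local minimum at $t$. Thus $H_0$ is negative at a point just to the left of $t$ and positive at a point just to the right.
- Suppose $O(t)\ne0$ and $t=b$. For the same reason, $H_0$ is negative at a point just to the left of $b$. If $\varepsilon(p)=0$, then $\psi_0$ tends to $+\infty$ at infinity, so $H_0$ is positive at some point to the right of $b$.
- Suppose $O(t)=0$. Then $E(t)=0$, so for $\delta>0$ the function $\psi_\delta$ tends to $-\infty$ at $t$. Hence $H_\delta$ changes sign at $t$, from negative to positive.

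Fix $\delta>0$ so small that the signs found in the first two cases persist and $E_\delta$ has the same exponents as $E$. Then $H_\delta$ changes sign at least $2|M|-1-\varepsilon(p)$ times on $(0,\infty)$.

For $t>0$, let $\omega(t)$ be the multiplicity of $t$ as a zero of $O$, increased by one if $W_\delta$ changes sign at $t$. The polynomial $H_\delta$ changes sign at $t$ exactly when $\omega(t)$ is odd. At each of the $c$ points considered above, $\omega(t)$ is odd and at least two, hence at least three. Therefore
$$\sum_{t>0}\omega(t)\ge2|M|-1-\varepsilon(p)+2c=2|Z|-1-\varepsilon(p).$$
By Descartes' rule for $O$ and Theorem 4.3 for $W_\delta$, the sum is at most
$$(q(S')-1)+(N(S')+\sigma(S')-2)=\Omega(S')-3.$$
This proves (7). □

Choose an even integer $m_{n+1}>m_n$, and put $\bar A=\{0\}\cup A\cup\{m_{n+1}\}$. The numbers $g(\bar A)$ and $\sigma(\bar A)$ depend only on the sequence of parities in $A$.

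THEOREM 5.2. *For every $A$ and every range $I$,*
$$\operatorname{Car}(A,I)\le\min\left\{n+1-\frac{g(\bar A)}2,\ \frac{n+q+\sigma(\bar A)}2+1\right\}.\tag{8}$$

*Proof.* Any convex combination uses points from a compact subrange, so we may assume $I=[a,b]$ with $|a|\le b$. The convex combinations of $k$ curve points then form a compact set. As $K(A,I)$ has dimension $n$, it suffices to represent a point $y$ of its interior.

Take the lowest point above $y$ in the convex hull of the curve $(v(x),x^{m_{n+1}})$. Since $y$ is interior, there is a nonvertical supporting hyperplane at this point. It gives a monic polynomial $p$ of degree $m_{n+1}$, with exponents in $\bar A$, that is nonnegative on $I$. Moreover, $y$ is a convex combination of points $v(x)$ with $p(x)=0$.

Here $\varepsilon(p)=0$ and $N(\bar A)=n+1$. The first bound in (8) follows from (5). If $p$ is not even, the second follows from (6).

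If $p$ is even, it is nonnegative on $[-b,b]$. Applying (5) to the even elements of $\bar A$ shows that it has at most $r+1$ zeros there. These have at most $\lfloor r/2\rfloor+1$ distinct absolute values. The vectors $(1,v(x))$ at these zeros thus span a space of dimension at most $\lfloor r/2\rfloor+1+q\le(n+q)/2+1$. By Carathéodory's theorem for cones, that many of them suffice to represent $(1,y)$. □

THEOREM 5.3. *For every $A$ and every range $I$, we have $\operatorname{Car}(A,I)\le C(n,q)$. If $I$ is compact, every linear combination $f$ of $x^{m_1},\dots,x^{m_n}$ that is not an even function has at most $C(n,q)$ global minimizers on $I$.*

*Proof.* By (2), the second entry of (8) is at most $n/2+q+1$, and the mean of the two entries is at most $(3n+q)/4+1$. If $q\ge1$, then $g\ge1$, so the first entry is less than $n+1$. If $q=0$, then $\lfloor n/2\rfloor+1\le n$. This proves the first claim.

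For the second, apply Proposition 5.1 to $p=f-\min_If$ and $S=\{0\}\cup A$. The number of minimizers satisfies the two bounds in (8), with $S$ in place of $\bar A$. The same deduction applies. □

## 6. Tightness of the bounds

### 6.1. POLYNOMIALS WITH MANY INDEPENDENT ZEROS

Let $V(P)$ be the span of the monomials occurring in a polynomial $P$. Real points are *independent* for $P$ if the evaluations at them are linearly independent on $V(P)$. A *double* zero is one of multiplicity exactly two. We call $P$ *regular of type $(e,q,k)$* if:

1. $P(0)>0$, and $P$ has $e$ even and $q$ odd terms;
2. $P$ has exactly $k$ real zeros, and these are double and independent.

A regular polynomial is nonnegative on $\mathbb R$.

We shall repeatedly use the following perturbation argument. Let $f(z,c)$ be smooth, and suppose that $f(\cdot,c_0)$ has a double zero at $z_0$. For parameters $c$ near $c_0$ there is one critical point near $z_0$. The critical value is a smooth function of $c$, with differential $\partial_cf$. If $f_h\to f$ with all derivatives near $(z_0,c_0)$, the critical values converge in $C^1$.

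Now take several such families, and suppose that the limiting critical values have independent differentials at $c_0$. By the implicit function theorem, for large $h$ there are parameters $c_h\to c_0$ at which all the critical values vanish and still have independent differentials.

In our applications, $f_h$ is obtained from a polynomial $p$ by a change of variable and multiplication by a nonvanishing factor. Both may depend on $c$. At a double zero $x$, the form $\partial_cf_h$ is nevertheless a nonzero multiple of $(\partial_cp)(x)$. The double zeros so obtained are therefore independent for $p$.

LEMMA 6.1. *For every $\nu\ge1$, there is a regular polynomial of type $(2,\nu,\nu)$.*

*Proof.* We use the Butterworth factorization. Let $G(x)=\prod(1-x/\zeta)$, where $\zeta$ runs over the $\nu$ roots of $1+x^{2\nu}$ in the upper half-plane. For real $x$ we have $G(-x)=\overline{G(x)}$. Thus $G=G_1+iG_2$, where $G_1$ is real and even and $G_2$ is real and odd. Put
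$$P=(G_1+G_2)^2=1+x^{2\nu}+2G_1G_2.$$

On the real line, the argument of $G$ increases from $-\nu\pi/2$ to $\nu\pi/2$. Hence $G_1+G_2$ has $\nu$ distinct real zeros, which must be simple. They are nonzero, and no two are opposite because $G$ has no real zero. By Descartes' rule, all of $x,x^3,\dots,x^{2\nu-1}$ must occur in $P$. These monomials make the zeros independent. □

Let $T_m$ denote the Chebyshev polynomial of degree $m$. All $\mu$ odd coefficients of $T_{2\mu-1}$ are nonzero. The polynomial $1-T_{2\mu-1}$ is nonnegative on $[-1,1]$, with a simple zero at $1$ and $\mu-1$ double zeros in the interior. These $\mu$ zeros have distinct nonzero absolute values.

The next construction starts from $1-3y^2+2y^3=(y-1)^2(2y+1)$, which is the tangent polynomial of Liberti and Pantelides (2003) for the cubic.

LEMMA 6.2. *For every $\nu\ge2$, there is a regular polynomial of type $(3,\nu,\nu+1)$.*

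*Proof.* Put $\mu=\nu-1$. Let $U$ vary near $U_0(x)=1-T_{2\mu-1}(1/x)$ among the functions
$$U(x)=1+\sum_{j=1}^{\mu}u_jx^{1-2j}\quad\text{with}\quad U(1)=0.$$
They all satisfy $U(-1)=2$. For large odd $h$, and parameters $\gamma\in\mathbb R$ and $\lambda,\zeta>0$, define
$$p_h(x)=1-(3-\gamma)y^2+2y^3+\lambda y^4U(x/x_h),\qquad y=x^h,\quad x_h=(\zeta h)^{1/h}.\tag{9}$$
As $h\to\infty$, we have $x_h\to1$. The following four limits hold locally with all derivatives, including those with respect to the parameters.

(i) For $y$ near $1$, the limit of $p_h$ as a function of $y$ is $1-(3-\gamma)y^2+2y^3$. At $\gamma=0$ it has a double zero at $y=1$, with nonzero $\gamma$-derivative.

(ii) For $y<0$, the limit is $1-(3-\gamma)y^2+2y^3+2\lambda y^4$. At $\gamma=0$ this equals $y^4(2\lambda-\varphi(-1/y))$, where $\varphi(z)=2z+3z^2-z^4$. On $z>0$, the function $\varphi$ has a positive nondegenerate maximum at $z=(1+\sqrt3)/2$. Let $2\lambda_0$ be its value. At $\lambda=\lambda_0$ we obtain a double zero with nonzero $\lambda$-derivative.

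(iii) For $|x|>1$, the limit of $y^{-4}p_h$ as a function of $x$ is $\lambda U(x)$. At $U=U_0$ it has $\mu-1$ double zeros. These and the point $1$ have distinct absolute values, so variations of $U$ with $U(1)=0$ take arbitrary values at them.

(iv) For $y=\zeta hz$ with $z>0$, we have $x/x_h=z^{1/h}$. The limit of $y^{-3}p_h$ as a function of $z$ is
$$2+\lambda\zeta U'(1)\,z\log z.$$
Here $U_0'(1)>0$, and $z\log z$ has a negative nondegenerate minimum. For $(\lambda,U)=(\lambda_0,U_0)$ and a suitable $\zeta_0>0$, we obtain a double zero with nonzero $\zeta$-derivative.

Order the parameters as $\gamma,\lambda,U,\zeta$. The Jacobian of these $\mu+2$ critical values is then block triangular and nonsingular. For large $h$, the perturbation argument gives a polynomial (9) with $\mu+2$ distinct, independent double zeros.

Its exponents are $0$ and $2h$, then $\mu+1$ odd numbers, then $4h$. For this set $D=2\mu+4$, so there are no other real zeros. □

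### 6.2. JOINING POLYNOMIALS

We join polynomials at widely separated scales, as in the patchworking of Viro (1984). The joint is placed where the odd part changes sign, which allows it to supply two further zeros.

LEMMA 6.3. *Let $P$ be regular of type $(e,q,k)$, with $q\ge1$.*

*(a) If $Q$ is regular of type $(e',q',k')$ with $q'\ge1$, then there is a regular polynomial of type $(e+e'+1,\ q+q',\ k+k'+2)$.*

*(b) There is a regular polynomial of type $(e+2,\ q,\ k+1)$.*

*Proof.* (a): Normalize so that $P$ is monic, of even degree $d$, and $Q(0)=1$. Let $\alpha x^{d-i}$ be the highest odd term of $P$, and $\beta x^j$ the lowest odd term of $Q$. Both $i$ and $j$ are odd.

The parameters are the nonzero coefficients of $P$ and $Q$ other than the two normalized ones, a number $\gamma$ near $0$, and a number $\kappa$ near $\kappa_0=(-\alpha/\beta)^{1/j}$. For small $s>0$, put
$$p_s(x)=s^{jd}P(x/s^j)-(2-\gamma)x^{d+2}+x^{d+4}Q(\kappa s^ix).$$
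As $s\to0$, we have, locally with all derivatives,
$$\begin{aligned}
s^{-jd}p_s(s^jz)&\to P(z),\\
x^{-d}p_s(x)&\to(1-x^2)^2+\gamma x^2&&(x\ne0),\\
x^{-d-4}p_s(x)&\to Q(z)&&(x=z/(\kappa s^i),\ z\neq0).
\end{aligned}\tag{10}$$

Write $x^{-d}p_s=\tilde E+s^{ij}\tilde O$, with $\tilde E$ even and $\tilde O$ odd. Both are polynomial in $s$. At $s=0$,
$$\tilde O=\alpha x^{-i}+\beta\kappa^jx^{j+4}.$$
Let $\Phi(\tau)$ be the critical value of $\tilde E+\tau\tilde O$ near $x=1$. It is analytic in $\tau$, $s$ and the parameters. The critical values of $x^{-d}p_s$ near $x=\pm1$ are $\Phi(\pm s^{ij})$. We replace these two by the equivalent pair
$$\frac{\Phi(\tau)+\Phi(-\tau)}2,\qquad\frac{\Phi(\tau)-\Phi(-\tau)}{2\tau},\qquad\text{at }\tau=s^{ij}.\tag{11}$$

Both expressions extend analytically to $s=0$, where they vanish at the initial parameters. At $s=0$ the first depends only on $\gamma$, with derivative $1$. The second is the value of $\tilde O$ at the critical point of $\tilde E$, and its $\kappa$-derivative is $j\beta\kappa_0^{j-1}\neq0$.

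The limiting critical values near the zeros of $P$ depend only on the coefficients of $P$. Their differentials are independent by regularity. The normalization loses nothing here, since $P$ itself vanishes at its zeros. The same holds for $Q$. Together with (11), we have $k+k'+2$ functions with independent differentials. For small $s$ we therefore obtain $k+k'+2$ independent double zeros of $p_s$.

By Hurwitz's theorem, the three limits in (10) account for all $d+4+\deg Q$ complex zeros of $p_s$. Hence there are no other real zeros, and $p_s$ is regular of the stated type.

(b): Replacing $P(x)$ by $P(-x)$ if necessary, assume $\alpha<0$. Use the same construction with $Q=1$ and $j=1$. In place of (11), impose only $\Phi(s^i)=0$. Then $\Phi(-s^i)=-2\alpha s^i(1+o(1))>0$, so the two zeros near $-1$ are not real. □

### 6.3. CONTACTS AT THE ENDPOINTS AND AT ZERO

LEMMA 6.4. *Let $P$ have $e$ even and $q\ge1$ odd terms, with $P(0)>0$. Suppose that it has exactly $k$ zeros in some interval $(-\rho,\rho)$, and that these are double and independent. Then there are a set $A$ of $e+1$ even and $q$ odd positive integers, a compact range $I$, and a polynomial $f$ whose exponents are the elements of $A$, such that $f\ge0$ on $I$ and $f$ has exactly $k+3$ zeros there. The images of these zeros under $v$ are affinely independent.*

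*Proof.* The function $P(x)/P(-x)$ is not constant. Choose $\xi\in(0,\rho)$, larger than the absolute values of the $k$ zeros, at which its derivative is nonzero. The polynomials $P$ and $xP'$ lie in $V(P)$ and vanish at the $k$ zeros. By the choice of $\xi$, their values at $\pm\xi$ form a nonsingular matrix. The $k$ zeros together with $\pm\xi$ are therefore independent for $P$.

For large even $h$, the perturbation argument gives $P_h\to P$ in $V(P)$ such that
$$p_h=P_h-(x/\xi)^h$$
has $k$ double zeros converging to the given ones. On any fixed compact subset of $(-\xi,\xi)$, it has no other zeros for large $h$. Also, $p_h(x)\to-\infty$ whenever $|x|>\xi$.

The next zeros on the two sides thus satisfy $a_h\to-\xi$ and $b_h\to\xi$, and $p_h\ge0$ on $I=[a_h,b_h]$. By continuity, its $k+2$ zeros in $I$ are independent for large $h$.

Take $f=x^2p_h$. The vectors $v(x)$ at these $k+2$ zeros are linearly independent. The remaining zero is $x=0$, where $v(0)=0$. □

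THEOREM 6.5. *Let $n\ge1$ and $0\le q\le n$, and consider sets $A$ of $n$ positive integers of which $q$ are odd.*

*(a) There are such a set $A$ and a compact range $I$ with $\operatorname{Car}(A,I)=C(n,q)$. If $q\ge1$, they can be chosen so that some linear combination of the monomials, not an even function, has exactly $C(n,q)$ global minimizers on $I$, with affinely independent images under $v$.*

*(b) For every prescribed range $I$, there is such a set $A$ with $\operatorname{Car}(A,I)\ge C(n,q)-2$.*

*Proof.* Convex combinations of $k$ curve points depend on $2k-1$ parameters. Hence $\operatorname{Car}(A,I)\ge\lfloor n/2\rfloor+1$ always, which settles both parts when $q=0$. Assume $q\ge1$.

(a): By Lemma 3.1 and Theorem 5.3, it suffices to construct the linear combination.

For $r=0$, take $-T_{2q-1}$ on $[-1,1]$. For $r=1$, take $x^2(1-T_{2q-1})$ on the same range. For $r=2$, apply Lemma 6.4 to $1-T_{2q-1}$ with $\rho=1$. In each case there are $n$ minimizers with affinely independent images.

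Let $r\ge3$. Join $i$ polynomials from Lemma 6.1 and $j$ polynomials from Lemma 6.2 by Lemma 6.3(a). Then apply Lemma 6.3(b) $l$ times, and finally Lemma 6.4 with $\rho$ beyond all real zeros. If $i+j\ge1$ and $i+2j\le q$, the values of $\nu$ can be chosen to give exactly $q$ odd terms. The resulting polynomial has
$$3i+4j+2l\ \text{ even terms}\qquad\text{and}\qquad q+1+2i+3j+l\ \text{ minimizers}.$$
Unused even exponents may be added to $A$ without affecting affine independence. We therefore need only $3i+4j+2l\le r$.

- If $r>2q$, take $j=\lfloor q/2\rfloor$, $i=q-2j$ and $l=\lfloor(r-2q-i)/2\rfloor$. The number of minimizers is $\lfloor n/2\rfloor+q+1$.
- If $r\le2q$, take $j=\lfloor r/4\rfloor$. Take $(i,l)=(0,0),(0,0),(0,1),(1,0)$ for $r\equiv0,1,2,3\pmod4$ respectively. The number of minimizers is $q+1+\lfloor3r/4\rfloor=\lfloor(3n+q)/4\rfloor+1$.

In both cases the conditions on $i,j,l$ hold, and the number of minimizers is at least $C(n,q)$.

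(b): If $r\ge3$, let $P$ be the regular polynomial obtained just before the use of Lemma 6.4, and keep the same set $A$. For large $\lambda$, the polynomial $x^2P(\lambda x)$ is nonnegative and has $C(n,q)-2$ zeros in $I$, with affinely independent images. Lemma 3.1 applies.

For $r\le2$, it suffices to show that every $A$ and every range $I$ satisfy
$$\operatorname{Car}(A,I)\ge q.\tag{12}$$
Project onto the $q$ odd coordinates. By symmetry, the image of $K(A,I)$ contains a neighbourhood of the origin, and so contains a point $(0,\dots,0,\eta)$ with $\eta>0$. A representation of it by fewer than $q$ curve points would be a linear combination of fewer than $q$ projected vectors $v(t)$ with distinct $t>0$. Its first $q-1$ coordinates vanish, so all its coefficients vanish. This contradicts $\eta>0$. □

The tangent segments of Liberti and Pantelides (2003) are facets of the convex hull, that is, faces of dimension $n-1$. We can now say when joint hulls can have facets.

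COROLLARY 6.6. *Let $q\ge1$. There are a set $A$ of $q$ odd and $r$ even exponents and a compact range $I$ such that $K(A,I)$ has a facet if and only if $r\le\min\{4,q+2\}$.*

*Proof.* A facet contains $n$ affinely independent curve points. By Lemma 3.1 and Theorems 5.3 and 6.5, one can occur exactly when $C(n,q)=n$. By (1), this is the stated condition. □

## 7. Comparison to other bounds

### 7.1. EARLIER UPPER BOUNDS

Fenchel's theorem gives $\operatorname{Car}(A,I)\le n$. Gaussian quadrature, applied after filling in the missing exponents, gives $\lfloor m_n/2\rfloor+1$, which is of no use when the degrees are large.

The first entry of (8) uses only Descartes' rule, and is an estimate of the kind employed by di Dio and Kummer (2021). It is never less than $n+1-q$. For fixed $q$ and large degrees, these arguments therefore allow about $n$ points, whereas the true number is $n/2+O(1)$. The improvement comes from the second entry of (8). Theorem 6.5 shows that the two entries together lose nothing in the worst case.

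### 7.2. THE MOST FAVOURABLE EXPONENTS

Put $\ell=\lfloor r/2\rfloor$ and $c(n,q)=\max\{q,\ \ell+\min\{\ell,q\}\}$.

PROPOSITION 7.1. *For every $A$ and every range $I$, we have $\operatorname{Car}(A,I)\ge c(n,q)$. For every $n$ and $q$, some $A$ satisfies $\operatorname{Car}(A,I)\le c(n,q)+2$ on all ranges.*

*Proof.* Choose $0<t_1<\dots<t_\ell$ with $\pm t_i\in I$. There is a nonzero combination of $2\ell+1$ monomials, with even exponents in $\{0\}\cup A$, that vanishes with its derivative at each $t_i$. By Descartes' rule these zeros are double and there are no other positive ones. After a change of sign, the combination is thus nonnegative on $\mathbb R$. The vectors $(1,v(\pm t_i))$ span a space of dimension $\ell+\min\{\ell,q\}$. Lemma 3.1 and (12) give the lower bound.

For the second claim, the case $q=0$ follows from Theorem 5.3. Otherwise, consider the $r+1$ intervals between consecutive even elements of $\bar A$. If $q\ge r+1$, place at least one odd exponent in each. Then $g(\bar A)=2r+2$, and (8) gives the bound $q$. If $1\le q\le r$, place one in each of the first $q$ intervals. Then $g(\bar A)=2q$ and $\sigma(\bar A)=1$, so (8) gives
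$$\operatorname{Car}(A,I)\le\min\{r+1,\ \lfloor(r+1)/2\rfloor+q+1\}\le c(n,q)+2.\qquad\square$$

In particular, every set $A$ with $q\le n/3$ satisfies, on every range,
$$\left\lfloor\frac{n+q}2\right\rfloor\le\operatorname{Car}(A,I)\le\frac{n+q+\sigma(\bar A)}2+1.$$

## 8. Conclusion

We have determined the largest Carathéodory number of $n$ monomials, $q$ of them odd, over all degrees and all intervals with zero in their interior. Formula (1) is the counterpart, for a variable that changes sign, of the classical node count for Gaussian quadrature. It also gives the largest number of global minimizers on a compact range for a combination that is not even, and it shows that facets are impossible once five even monomials are present.

We have not determined the number for each individual set of exponents, which lies between the bounds of Proposition 7.1 and Theorem 5.2. On a prescribed range, the maximum over exponents is determined here only to within two.
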